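# Limits of closed-form dynamics for the accelerated t-SNE

Claude

*Autonomous unpublished manuscript*

## Abstract

Iwasaki and Hino solve the linearized early exaggeration stage of t-SNE in closed form, which yields the map of $n$ points at a given time without iterating. Their conclusions concern times $t=o(n)$ for gradient descent and constant momentum, and $t=o(n^{1/2})$ for Nesterov's method. We show that these exponents are a computational barrier. For every $\varepsilon>0$, we turn any Boolean circuit into a clustered data set on which the nonlinear iteration evaluates the circuit by time $O(n^{1+\varepsilon})$, or $O(n^{1/2+\varepsilon})$ for Nesterov's method. This holds with high probability from a small i.i.d. Gaussian initialization, for exaggeration at least 2 and step sizes below an explicit bound. Hence, unless all of P has fast randomized parallel algorithms, no formula that can be evaluated in polylogarithmic parallel time predicts the map at these times on all data sets, even to a small constant relative error.

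## 1 Introduction

t-SNE (van der Maaten & Hinton, 2008) draws a data set in the plane by moving points under attractive and repulsive forces. In its early exaggeration (EE) stage, the attraction is multiplied by $\alpha>1$. Cai & Ma (2022) approximate this stage by a linear iteration when the optimizer is gradient descent (GD). Iwasaki & Hino (2025) treat the momentum method (MM) and Nesterov's accelerated gradient method (NAG), and obtain solutions in terms of exponential and Bessel functions of a graph Laplacian. One matrix function then replaces the sequential optimization.

Their conditions (T1.M) and (T1.N) require $t=o(n)$ and $t=o(n^{1/2})$. It is natural to hope that a better formula, for example one with higher-order corrections, would work for much longer while the map remains small. We show that even a factor $n^\varepsilon$ cannot be gained, under a standard complexity assumption.

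To make "without sequential optimization" precise, we use the class NC of problems solved by uniform circuits of polynomial size and polylogarithmic depth. It contains iterated matrix products, and hence approximate exponential and Bessel functions of matrices of polynomial norm. Circuit evaluation is P-complete (Ladner, 1975). It is believed to lie outside NC and its bounded-error randomized version BPNC.

### 1.1 Contributions

- We construct data sets on which randomly initialized GD, MM and NAG all evaluate a given circuit shortly after the window of Iwasaki & Hino. The diameter of the map tends to zero as $n\to\infty$, logarithmic precision suffices, and the answer is visible at the scale of the whole plot. [Theorem 4.2]
- We obtain a sharp exponent for prediction. The same task is in NC inside the window and P-hard, under randomized reductions, a factor $n^\varepsilon$ later. [Corollary 4.3]
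- The main difficulty is that we cannot choose the starting point, and NAG is only weakly damped. We use a matrix-valued energy to avoid saddles, and approximate conservation of angular momentum to bring a random start to the beginning of the computation. [Proposition 6.2]

All proofs are in the Appendix.

### 1.2 Takeaways for t-SNE users

A very small map is no guarantee that a spectral formula describes the run. The elapsed time must be limited too. Our data sets are finely tuned and very large, so the result limits general theorems and does not describe typical data.

## 2 Related work

### 2.1 Theory of t-SNE

Arora et al. (2018), Linderman & Steinerberger (2019) and Cai & Ma (2022) prove that EE reveals well-separated clusters. Limitations of stationary points and minimizers are studied by Bergam et al. (2025), Li & Mossel (2026) and Haridas & Murray (2026). In particular, Bergam et al. show that small perturbations of a regular simplex produce every possible stationary output. Our cluster centers are also a perturbed simplex, but we must control the trajectory from a random start.

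### 2.2 Gradient methods as computers

Several algorithms are known to simulate computation from chosen initial states. They include homotopy methods (Goldberg et al., 2013), $k$-means (Roughgarden & Wang, 2016) and online gradient descent (Chatziafratis et al., 2019). Those PSPACE-hardness results use exponentially long runs. Šíma & Orponen (2003) and Tao (2017) prove universality of symmetric Hopfield networks and potential wells. Here the force is that of t-SNE, the initial state is random, and the time exceeds the linear window by an arbitrarily small power.

### 2.3 Borrowed tools

Section 5 adapts the usual Lyapunov analysis of inertial dynamics (Su et al., 2016; Aujol et al., 2019). Carrying an inverse Jacobian as an unknown comes from the inverse-free Newton methods of Ulm (1967) and Moser (1973). Section 7 uses limited independence (Joffe, 1974) to obtain a form of Hilbert's identity for fourth powers.

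## 3 The t-SNE algorithm

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For data $X_1,\dots,X_n$ and $i\ne j$, let $p_{j|i}\propto\exp(-|X_i-X_j|^2/2\tau_i^2)$, normalized over $j$, and $p_{ij}=(p_{i|j}+p_{j|i})/2n$. For a map $Y\in\mathbb R^{n\times2}$, let $q_{ij}\propto(1+|y_i-y_j|^2)^{-1}$, normalized over ordered pairs. The EE iteration is

$$Y^{(k+1)}=Y^{(k)}+m_k(Y^{(k)}-Y^{(k-1)})-h\mathcal F(\hat Y^{(k)}),\qquad \mathcal F_i(Y)=\sum_{j\ne i}\frac{\alpha p_{ij}-q_{ij}}{1+|y_i-y_j|^2}(y_i-y_j),\tag{1}$$

with $Y^{(-1)}=Y^{(0)}$. Fix $m\in[0,1)$.

- GD has $m_k=0$ and MM has $m_k=m$. Both use $\hat Y^{(k)}=Y^{(k)}$.
- NAG has $m_0=0$, $m_k=\frac{k-1}{k+2}$ for $k\ge1$, and $\hat Y^{(k)}=Y^{(k)}+m_k(Y^{(k)}-Y^{(k-1)})$.

We measure all three methods by the *effective time*

$$t_k=kh/\gamma_k,\qquad \gamma_k=1-m_k.$$

In the time variable $t$ of Iwasaki & Hino, $t_k$ is $t$ for GD, $t/(1-m)$ for MM, and asymptotically $t^2/3$ for NAG. Their window is therefore $t_k=o(n)$ in every case.

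Positive constants $C,c$ may change from line to line and depend only on $m$, unless stated otherwise. Since $\gamma_k$ is nonincreasing, induction gives the following for nondecreasing $f_k\ge0$:

$$x_0=0,\quad x_{k+1}\le m_kx_k+hf_k\quad\Longrightarrow\quad x_{k+1}\le hf_k/\gamma_k,\quad \sum_{j\le k}x_j\le t_kf_k.\tag{2}$$

Also, $h/\gamma_k\le C\sqrt{h(1+t_k)}$ when $h\le1$.

## 4 Behavior of the update equation inside and beyond the window

Let $\mathbf L(\cdot)$ be the graph Laplacian, $\mathbf P=(p_{ij})$, and $\mathbf H_n=(\mathbf 1\mathbf 1^\top-I)/(n(n-1))$. Let $\tilde Y^{(k)}$ follow (1) from $Y^{(0)}$ with the linear force $\mathbf L(\alpha\mathbf P-\mathbf H_n)Y$. The closed forms of Iwasaki & Hino solve the continuous limit of this recursion. We first record a routine estimate.

**Proposition 4.1.** *(Inside the window) If $h\alpha\|\mathbf L(\mathbf P)\|\le(1-m)/2$, $\alpha n|Y^{(0)}|^2\le c$ and $t_k\le n/20$, then $|Y^{(k)}-\tilde Y^{(k)}|\le C\alpha n|Y^{(0)}|^3$.*

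The lower bound uses two conditions.

**(I.R)** The $y_i^{(0)}$ are i.i.d. $N(0,\sigma^2I_2)$, where $n^{-\log n}\le\sigma\le n^{-1/2}$.

**(T.S)** The step size satisfies $0<h\le(1-m)n/(4\alpha)$. Each update may carry an arbitrary error of at most $h\sigma n^{-3}$ per point.

A *circuit* consists of NAND gates with fixed inputs. Its value is $\mathsf v=1$ for true and $\mathsf v=-1$ for false. Write $\bar y_S$ for the centroid of the points in $S$, $\bar y$ for the global centroid, and $\operatorname{rad}(Y)^2=\frac1n\sum_i|y_i-\bar y|^2$.

**Theorem 4.2.** *(Beyond the window) There is an absolute constant $c_0>0$ with the following property. Fix $\varepsilon\in(0,1)$ and let $M$ be sufficiently large. From a circuit with at most $M$ gates and an integer $2\le\alpha\le M$, one can compute in NC*

- *a data set of $n=M^{O(1/\varepsilon)}$ points with $O(\log n)$-bit coordinates, forming equal clusters of coincident points,*
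- *two sets $S_0,S_1$ of at least $n/5$ points each, and a time $T\le n^{1+\varepsilon}/2$.*

*Take $2\tau_i^2=1$, or calibrate the bandwidths to a common perplexity supplied with the data. Under (I.R) and (T.S), with probability at least $1-1/M$, each of GD, MM and NAG satisfies*

$$\mathsf v\,\big\langle \bar y^{(k)}_{S_0}-\bar y^{(k)},\ \bar y^{(k)}_{S_1}-\bar y^{(k)}\big\rangle\ \ge\ c_0\operatorname{rad}(Y^{(k)})^2>0\qquad(T\le t_k\le2T).\tag{3}$$

*Throughout $t_k\le2T$, the diameter of the map is at most $n^{-c\varepsilon}$.*

Thus two fixed groups of points move to the same side of the plot or to opposite sides, according to the value of the circuit. For $\alpha=M$, the data satisfy the conditions (T1.M), (T2.M), (T1.N) and (T2.N) of Iwasaki & Hino while $n/\alpha\ll t_k\ll n$.

To state the threshold, fix a rational $h>0$ and an integer $\alpha\ge2$. Take $2\tau_i^2=1$ and $\sigma=n^{-2}$, and round $Y^{(0)}$ to multiples of $n^{-10}$. The *prediction task* receives $Y^{(0)}$, $k$, and $O(\log n)$-bit data with $h\alpha\|\mathbf L(\mathbf P)\|\le(1-m)/2$. It must output $Y'$ with

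$$|Y'-Y^{(k)}|\le c_1\big(|Y^{(k)}|+|Y^{(0)}|\big),$$

where $c_1>0$ is a sufficiently small absolute constant.

**Corollary 4.3.** *(Sharp exponent) For each of GD, MM and NAG:*

1. *For $t_k\le n/20$, an NC algorithm solves the task with probability $1-o(1)$ over $Y^{(0)}$.*
2. *Suppose that, for some $\varepsilon>0$, a randomized NC algorithm solves it for $t_k\le n^{1+\varepsilon}$ on every admissible data set, with probability at least $2/3$ over $Y^{(0)}$ and its own coins. Then $\mathrm P\subseteq\mathrm{BPNC}$.*

## 5 Energy decay with momentum

We begin with a linear estimate, which will control the stiff directions.

**Lemma 5.1.** *Let $A$ be symmetric with $0\preceq\lambda I\preceq A\preceq\frac{1-m}{2h}I$. If $y_k$ follows (1) with force $A\hat y_k+f_k$, then*
$$|y_k|\le|y_0|+\sqrt2\min\{t_k,\sqrt{t_k/\lambda}\}\max_{j<k}|f_j|.$$

For the other directions, the look-ahead of NAG will be absorbed into an error. Consider

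$$\Delta_{k+1}=m_k\Delta_k-h(\nabla E(y_k)+f_k),\qquad\Delta_k=y_k-y_{k-1},\tag{4}$$

on a range $k_1\le k\le k_2$, with $|f_k|\le\mathsf e$. The *path* is the polygon through the iterates, and the energy is $H_k=E(y_k)+|\Delta_k|^2/2h$. For a vector field $V$, write $VE=\langle V,\nabla E\rangle$.

In the next two lemmas, constants may depend on a number $L\ge2$. We assume that $\|\nabla^2E\|\le L$ on the path and that $h/\gamma_{k_2}\le c$.

**Lemma 5.2.** *For $k<k'$,*
$$H_{k'}+0.99\sum_{k<j<k'}\gamma_j|\Delta_j|^2/h\le H_k+100\,\mathsf e^2t_{k'}.$$

**Lemma 5.3.** *(a) Suppose $H_{k_1}\le L$, and that $E\ge0$ and $|V|,\|DV\|\le L$ on the path. Let $0<\eta\le1/2$, and let $\mathcal C\ni0$ be a set of at most three numbers. Suppose that $VE\ge-\eta/2$ at every iterate, and that*
$$VE\ge L^{-1}\max\{\eta,\operatorname{dist}(E,\mathcal C)\}\quad\text{at every iterate with }E\ge\eta.$$
*If $\mathsf e^2t_{k_2}\le c\eta$, then $H_k\le3\eta$ whenever $t_k\ge\eta^{-C}(1+t_{k_1})$.*

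*(b) Suppose $E=\sum_i\mu_iF_i^2$ has at most four terms, with $\mu_i\ge\mu$ and $0<\mu\le1$. On the path, suppose $|F|\le c$, $\|D^2F\|\le L$, and $DF$ is onto with $\|DF^+\|\le L$. If $t_{k_1}\ge C/\mu$, then*
$$H_k\le CH_{k_1}(t_{k_1}/t_k)^{1.1}+C\mathsf e^2t_k.$$

Part (b) is a robust weak form of the Bessel decay $J_1(t)/t=O(t^{-3/2})$. Its exponent must exceed 1. A potential of strength $\epsilon$ starts to act at $t_k\approx1/\epsilon$, and the energy of earlier oscillations must then already be much smaller than $\epsilon$.

## 6 A potential that evaluates a circuit

### 6.1 A quartic valley

**Lemma 6.1.** *From the circuit one can compute in NC an integer $d\le M^C$, a number $W_0\in[M^{-C},1]$, and a quartic polynomial $W\ge0$ on $\mathbb R^d$ with coefficients bounded by $M^C$. There are a compact set $\mathcal D$ with $0\in\mathcal D\subset\{|x|\le1/10\}$ and a smooth field $V_0$ such that, with absolute constants:*

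1. *$W(0)=W_0$, and $W\ge8W_0$ on $\partial\mathcal D$;*
2. *$|V_0|,\|DV_0\|\le C$ and $V_0W\ge1.9W$ on $\mathcal D$;*
3. *$\mathsf v\,x_1\ge c$ at every $x\in\mathcal D$ with $W(x)\le cW_0$.*

The bound on $DV_0$ does not depend on the circuit. This is what makes the running time of NAG polynomial.

### 6.2 Entering the valley from a random start

Split the rows of $\Xi\in\mathbb R^{D\times2}$ into an *anchor* $\mathbf a$ (row 0), a *register* $\Xi_{\rm reg}$ (rows $1,\dots,d$), and a large *reservoir* (the rest). For a quartic form $F$, define
$$[F](\Xi)=\frac83\cdot\frac1{2\pi}\int_{S^1}F(\Xi\vartheta)\,d\vartheta.$$
Then $[F](\xi v^\top)=F(\xi)$ for unit vectors $v$.

Let $\hat W$ be the quartic form in coordinates $0,\dots,d$ with $\hat W(\frac12,x)=W(x)$. Let $1\le B\le M^C$ bound the sum of its absolute coefficients. Set
$$\beta=\frac{W_0}{MB^2},\quad D=\Big\lceil\frac{Md}{\beta W_0}\Big\rceil^4,\quad\epsilon_1=D^{-C_1},\quad\epsilon_2=\epsilon_1^{C_2},\quad\bar T=\epsilon_2^{-C_3},$$
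where $C_1,C_2,C_3$ are large integer constants chosen in this order. With $\Gamma=\Xi^\top\Xi-I$, define

$$E=U_1+\epsilon_1U_2+\epsilon_2U_3,\tag{5}$$
$$U_1=|\Gamma|^2,\qquad U_2=(4|\mathbf a|^2-1)^2,\qquad U_3=(\tfrac34-|\mathbf a|^2)|\Xi_{\rm reg}|^2-2|\Xi_{\rm reg}\mathbf a|^2+\beta[\hat W].$$

Put $x=\Xi_{\rm reg}\mathbf a/|\mathbf a|$ and $\zeta=\Xi_{\rm reg}\mathbf a^\perp/|\mathbf a|$, where $\perp$ denotes a quarter turn. The three terms act one after another. The first makes the columns orthonormal, and the second brings the anchor to length $1/2$. The third keeps $\zeta$ small and moves $x$ down the valley. The register starts near $0$ because the reservoir holds almost all the mass of a random matrix.

Let $\Pi_k$ project onto the column span of $\Xi_k$, and put $r_k=\max_{j\le k}|\Xi_j|$. We use the following condition on the start.

**(I.G)** For some $\rho_0\in[e^{-M},D^{-4}]$,
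$$|\Xi_0^\top\Xi_0/\rho_0^2-I|\le\tfrac1{10},\qquad(\Pi_0)_{00}\ge D^{-2},\qquad\sum_{j=0}^d(\Pi_0)_{jj}\le D^{-1/2}.$$

From now on, $o(1)$ refers to $M\to\infty$.

**Proposition 6.2.** *Let $\Xi_k$ follow (4) for the potential (5), with (I.G), $\Delta_0=0$, $h\le\bar T^{-4}$ and $|f_k|\le\bar T^{-2}r_k$. Then $r_k\le3$ for $t_k\le2\bar T$. For $\bar T\le t_k\le2\bar T$, we have $\Gamma=o(1)$, $|\mathbf a|=\frac12+o(1)$ and $\mathsf v\,x_1\ge c$, with $c$ absolute.*

## 7 Realization by clustered data

Each cluster will carry a label $\omega\in\mathbb R^D$ and will sit near $\delta\,\Xi^\top\omega$ in the map. The fourth moments of the labels determine the quartic part of the potential.

**Lemma 7.1.** *Let $F$ be a quartic form on $\mathbb R^D$ with coefficients in $Q^{-1}\mathbb Z$, whose absolute values sum to $|F|_1\le c$. One can compute labels $\omega_1,\dots,\omega_R\in\{0,\pm1,\pm2\}^D$, with $Q\le R\le QD^C$ and every label repeated an even number of times, whose averages satisfy*
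$$\mathbb E\,\omega=0,\qquad\mathbb E\,\omega\omega^\top=I,\qquad\mathbb E(\omega\cdot\xi)^4=3|\xi|^4+4F(\xi).$$
*The labels with positive $j$th coordinate form a fraction $\frac14+O(|F|_1)$, and their mean is $\frac43\mathbf e_j+O(|F|_1)$.*

**Proposition 7.2.** *There are integers $R,\delta^{-1}\le M^C$ with $\delta\le\bar T^{-2}$, and labels from Lemma 7.1 with $|F|_1=o(1)$, such that the following holds. For every multiple $n$ of $R$ with $\delta^{-100}\le n\le M^{O(1)}$, one can compute a data set of $R$ equal clusters. Under (I.R) and (T.S), for either choice of bandwidths and with probability at least $1-1/M$,*
$$y_i^{(k)}-\bar y^{(k)}=\delta\big(\Xi_k^\top\omega_{a(i)}+o(1)\big)\qquad\text{uniformly for }\ \delta^2t_k/(n-1)\le2\bar T.$$
*Here $a(i)$ is the cluster of $i$, and $\Xi_k$ satisfies the hypotheses of Proposition 6.2 with step size $\bar h=h\delta^2/(n-1)$.*

## 8 Conclusion

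The time exponents of Iwasaki & Hino are the largest for which a rapidly parallelizable formula can predict the EE map on all data, unless $\mathrm P\subseteq\mathrm{BPNC}$. Neither random initialization nor a vanishing diameter removes the obstruction.

The polynomial exponents in our construction are too large for experiments, and its perplexity grows with $n$. We do not treat bounded perplexity, adaptive gains or the embedding stage $\alpha=1$. The result also leaves room for faster sequential algorithms.

# A Energy decay

## A.1 Proof of Lemma 5.1

In an eigendirection with eigenvalue $\lambda'$, we have $\Delta_{k+1}=\tilde m\Delta_k-h\lambda'y_k-hf_k$. Here $\tilde m=m_k(1-h\lambda')$ for NAG and $\tilde m=m_k$ otherwise. In each case $1-\tilde m-h\lambda'\ge\gamma_k/2$. Therefore

$$\begin{aligned}h\lambda'(y_{k+1}^2-y_k^2)&=2\tilde m\Delta_k\Delta_{k+1}-(2-h\lambda')\Delta_{k+1}^2-2hf_k\Delta_{k+1}\\&\le(1-\gamma_k)\Delta_k^2-\Delta_{k+1}^2+2h^2f_k^2/\gamma_k.\end{aligned}$$

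If $f=0$, this gives $|y_k|\le|y_0|$, since directions with $\lambda'=0$ do not move. If $y_0=0$, summing over steps and directions gives
$$\lambda|y_k|^2+\sum_{j\le k}\gamma_j|\Delta_j|^2/h\le2t_k\max_{j<k}|f_j|^2.$$
By Cauchy–Schwarz,
$$|y_k-y_0|^2\le t_k\sum_{j\le k}\gamma_j|\Delta_j|^2/h.\tag{A.1}$$
These bound the forced solution in both required ways. Add the homogeneous solution. ∎

## A.2 Proof of Lemma 5.2

By (4),
$$\langle\nabla E(y_k),\Delta_{k+1}\rangle\le\frac{m_k}{2h}|\Delta_k|^2-\frac{2-m_k}{2h}|\Delta_{k+1}|^2+\mathsf e|\Delta_{k+1}|.\tag{A.2}$$
Taylor's formula, $Lh\le0.005\gamma_k$ and Young's inequality give
$$H_{k+1}\le H_k-\frac{0.99\gamma_k}{2h}\big(|\Delta_k|^2+|\Delta_{k+1}|^2\big)+\frac{100h\mathsf e^2}{\gamma_k}.$$
Sum over the steps, using $\gamma_{j-1}\ge\gamma_j$. ∎

## A.3 Proof of Lemma 5.3

**One block of steps.** Suppose $t_k\ge1$ and put $k'=\lceil1.1k\rceil$. Since $h/\gamma_k\le c$, the index $k$ is large. Hence $w=3/(k'+2)$ satisfies $w\le\gamma_j$ on $[k,k']$ and $w(k'-k-1)\ge0.27$. Also $t_k\le k^2h$ and $t_{k'}\le1.22t_k$.

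On this block, suppose $|V(y_j)|\le\chi$ at the iterates and $\|DV\|\le\ell$ on the path. Define
$$I_j=\langle V(y_{j-1}),\Delta_j\rangle/h,\qquad\Upsilon_j=VE(y_j)+|\Delta_j|^2/h,\qquad\bar H=H_k+100\mathsf e^2t_{k'}.$$
Pairing (4) with $V(y_j)$ yields
$$\Upsilon_j\le I_j-I_{j+1}-\gamma_jI_j+(1+\ell)|\Delta_j|^2/h+\chi\mathsf e.$$
Multiply by $w$ and sum over $k<j<k'$. Lemma 5.2 gives $|\Delta_j|^2\le2h\bar H$ and $\sum\gamma_j|\Delta_j|^2/h\le(\bar H-H_{k'})/0.99$. The boundary terms and the error term are therefore at most $C\chi\sqrt{\bar H/t_k}$. So is $w\sum\gamma_j|I_j|$, by Cauchy–Schwarz. Thus

$$H_{k'}\le\bar H-\frac{0.267}{1+\ell}\min_{k<j<k'}\Upsilon_j+C\chi\sqrt{\bar H/t_k}.\tag{A.3}$$

If the minimum is negative, this already follows from Lemma 5.2.

**(a)** Let $\psi(x)=\max\{\eta,\operatorname{dist}(x,\mathcal C)\}$, which is 1-Lipschitz. If $H_j\ge2\eta$, then $\Upsilon_j\ge\psi(H_j)/L$. For $E(y_j)\ge\eta$, this follows from $\Upsilon_j=VE+2(H_j-E)$. For $E(y_j)<\eta$, we have $\Upsilon_j\ge H_j/2$.

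Once $t_k\ge C\eta^{-2}$, both error terms in (A.3) are at most $c'\eta$, with $c'$ as small as we wish. By Lemma 5.2, $|H_j-H_k|\le H_k-H_{k'}+3c'\eta$ on the block. So a block on which $H_j\ge2\eta$ throughout satisfies
$$H_k-H_{k'}\ge c\,\psi(H_k).$$
The interval $[0,L+1]$ splits into $O(\log(1/\eta))$ intervals, each no longer than the minimum of $\psi$ on it. Each is crossed in $O(1)$ blocks. Hence some $H_j<2\eta$ within $O(\log(1/\eta))$ blocks, which multiply the time by at most $\eta^{-C}$. Lemma 5.2 keeps the later energies below $3\eta$.

**(b)** Take $V=DF^+F$. Then $VF=F$, so $\Upsilon_j=2H_j\ge2H_{k'}-200\mathsf e^2t_{k'}$. The derivative $DV$ is an orthogonal projector plus $O(|F|)$. We may therefore take $\ell=1.01$ and $\chi=C\sqrt{\bar H/\mu}$. For $t_k\ge C/\mu$, (A.3) gives
$$1.265H_{k'}\le1.01H_k+C\mathsf e^2t_k,$$
so $H_{k'}\le0.8H_k+C\mathsf e^2t_k$. Iterate, using $1.22^{1.1}<1.25$, and use Lemma 5.2 inside the last block. ∎

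# B Evaluation of a circuit

## B.1 Proof of Lemma 6.1

**Step 1: a solution curve.** Order the gates topologically as $1,\dots,G$, with output $G$. Gate $j$ has a complex variable $z_j$, and the inputs of the circuit are constants $\pm1$. If gate $j$ reads $z',z''$, put $\chi_j(z)=(1+z')(1+z'')/4$. Let $\chi_j^*\in\{0,1\}$ be its value under the correct assignment.

For a large absolute constant $K_0$ and a real parameter $r$, define
$$l_j=K_0((G+1)r-j),\qquad\pi_j=\frac{2\mathrm i}{l_j+\mathrm i},\qquad\varphi_j=\frac\pi2+\arctan l_j.$$
Then $1-\pi_j=e^{2\mathrm i\varphi_j}$. Consider the equations
$$z_j^2-1+\pi_j(r)\chi_j(z)=\pi_j(0)\chi_j(\mathbf 1).\tag{B.1}$$

The vector $\hat z_j=e^{\mathrm i\chi_j^*\varphi_j}$ solves them up to $O(1/K_0)$. Indeed, if $|l_j|\ge K_0/2$, both $\pi_j$ and $\hat z_j^2-1$ are $O(1/K_0)$. At most one gate has $|l_j|<K_0/2$. The values it reads are within $O(1/K_0)$ of the correct ones, and $\hat z_j^2=1-\pi_j\chi_j^*$.

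Work in the maximum norm. Up to $O(1/K_0)$, the Jacobian at $\hat z$ is $2\operatorname{diag}(\hat z)$ plus off-diagonal entries in a single row, of total modulus at most 2. Its inverse has norm at most 2, and the second derivatives are bounded. The contraction principle gives a solution $z(r)=\hat z(r)+O(1/K_0)$, unique within a fixed radius of $\hat z(r)$ and with bounded inverse Jacobian. By uniqueness and implicit differentiation, $z(r)$ is smooth and
$$z(0)=\mathbf 1,\qquad|z_G(1)-\mathsf v|\le0.1,\qquad|z_j'|\le CM,\qquad|z_j''|\le CM^2.$$

**Step 2: a smooth output.** Put $\iota=M^{-2}$. For a real clock variable $s$, define $s_\pm>0$, $r$ and $o$ by
$$s_--s_+=(1-\iota)(2s-1),\quad s_+s_-=\iota,\quad r=\frac{1-s_-}{1-\iota},\quad o=s_+^2\operatorname{Re}z_G(r).$$
At $s=1$ we have $r=0$ and $o=\iota^2$. At $s=0$ we have $r=1$ and $|o-\mathsf v|\le0.1$.

With $S=s_++s_-\ge2/M$, differentiation gives $|s_\pm'|\le2s_\pm/S$ and $|s_\pm''|\le8\iota/S^3$. Thus
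$$s_+|r'|+s_+^2|r''|\le C/M,\qquad|(s_+^2)'|\le4s_+,\qquad|(s_+^2)''|\le C.$$
It follows that $|o|+|o'|+|o''|\le C$ for $|s|\le3$.

Collect the real and imaginary parts of the unknowns
$$(s_\pm),\quad(\pi_j),\quad(\chi_j,z_j),\quad(s_+^2),\quad(o)$$
in a vector $\mathbf q$. Their defining equations form a square quadratic system $\mathbf g(s,\mathbf q)=0$. Its Jacobian $J=\partial_{\mathbf q}\mathbf g$ is block triangular with these five blocks. Along the curve, the first block has determinant $\pm S$. The second has diagonal entries of modulus at least 1. The third reduces to the Jacobian of (B.1), and the last two equal 1. Hence the solution $\mathbf q(s)$, the matrix $\mathbf B(s)=J(s,\mathbf q(s))^{-1}$ and their first two derivatives are bounded by $M^C$ for $|s|\le3$.

**Step 3: the polynomial.** Introduce a matrix variable $\mathbf B$, a vector $\mathbf u$ and a matrix $\mathbf U$. For $\kappa=M^{-C'}$ with $C'$ large, set $W_0=\kappa^{12}$ and
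$$W=\kappa^{12}s^2+\kappa^2|\mathbf B\mathbf u|^2+\kappa^4|\mathbf B\mathbf U|^2+|\mathbf u-\mathbf g(s,\mathbf q)|^2+|\mathbf U-J(s,\mathbf q)\mathbf B+I|^2.$$
This polynomial has degree four. For the analysis only, use the coordinates $s$ and
$$v_1=\mathbf q-\mathbf q(s),\qquad v_2=\mathbf B-\mathbf B(s),\qquad v_3=(\mathbf u-\mathbf g,\ \mathbf U-J\mathbf B+I).$$
Define
$$\tilde v=(\kappa v_1,\kappa^2v_2,v_3),\quad\tilde W=W_0s^2+|\tilde v|^2,\quad\mathcal D=\{\tilde W\le9W_0\},\quad V_0=s\partial_s+v\cdot\partial_v.$$

Expanding at $v=0$ gives
$$\mathbf B\mathbf u=v_1+(\text{linear in }v_3)+\cdots,\qquad\mathbf B\mathbf U=v_2+(\text{linear in }v_1,v_3)+\cdots.$$
The omitted terms have degree at least two in $v$. All coefficients and their $s$-derivatives are bounded by $M^C$. So $W=W_0s^2+|\tilde v+\mathcal R|^2$, where on $\mathcal D$
$$|\mathcal R|+|V_0\mathcal R|\le M^C(\kappa|v_3|+\kappa^2|v_1|+|v|^2)\le M^C\kappa|\tilde v|.$$
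For large $C'$, we obtain $|W-\tilde W|+|V_0W-2\tilde W|\le\tilde W/100$.

Finally we rescale. Let $\mathbf q'$ be $\mathbf q$ without its component $o$, and put
$$x=\Lambda^{-1}(o,\ s,\ \kappa\mathbf q',\ \kappa\mathbf B,\ \kappa^2\mathbf u,\ \kappa^2\mathbf U).$$
Translate $x$ so that the point $s=1$, $v=0$ is the origin. A large absolute constant $\Lambda$ ensures $|x|\le1/10$ on $\mathcal D$.

Before rescaling, the components of $V_0$ are
$$s,\qquad\mathbf q-\mathbf q(s)+s\,\partial_s\mathbf q(s),\qquad\mathbf B-\mathbf B(s)+s\,\partial_s\mathbf B(s),\qquad(\mathbf u,\mathbf U)+\psi(s,\mathbf q,\mathbf B),$$
where $|\psi|,\|D\psi\|\le M^C$. Thus $DV_0-I$ is strictly block triangular. Rescaling multiplies each nonzero block by $\kappa$ or $\kappa^2$, except for the entry $s\,o''(s)$, which Step 2 bounds. Hence $|V_0|,\|DV_0\|\le C$. This proves properties 1 and 2.

If $W\le cW_0$ in $\mathcal D$, then $s^2\le2c$ and $|v_1|\le\kappa^4$. Step 2 gives $\mathsf v\,x_1\ge1/(2\Lambda)$ for small $c$, which is property 3.

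The starting point $\mathbf q(1)$ is explicit and rational. Computing $W$ therefore takes rational arithmetic and one matrix inversion, which are in NC (Csanky, 1976). ∎

## B.2 Proof of Proposition 6.2

We use $\nabla U_1=4\Xi\Gamma$. On $|\Xi|\le4$, each $U_i$ has an absolutely bounded $C^2$ norm, and $\nabla U_i(0)=0$. All applications of Section 5 have $L\le C$.

If $r_k\le3$, then (2) gives
$$|\Delta_{k+1}|\le Chr_k/\gamma_k\le r_k/\bar T.\tag{B.2}$$
Lemma 5.2 then gives $U_1(\Xi_{k+1})\le2.1$, so $r_{k+1}\le3$. This induction uses the hypothesis on $f_j$ only for $j\le k$. Along one step, each potential changes by $O(1/\bar T)$, which is negligible compared with every barrier below.

We record three facts.

**(F1) Column spans move slowly.** Suppose the force on a block of rows $\Xi'$ is always $4\Xi'\Gamma+O(\mathsf e)$. The angular momentum
$$\mathcal J_k=\Delta_k'\Xi_k'^\top-\Xi_k'\Delta_k'^\top$$
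is unchanged when $\Xi_k'$ is replaced by $\Xi'_{k-1}$. Since $\Gamma$ is symmetric, $\mathcal J_{k+1}=m_k\mathcal J_k+O(h\mathsf e)$. If $\Pi_k'$ projects onto the columns of $\Xi_k'$, then
$$(I-\Pi_k')\mathcal J_{k+1}=(I-\Pi_k')\Xi'_{k+1}\Xi_k'^\top.$$
While $\Xi'^\top\Xi'\succeq\lambda I$, this gives $|\Pi'_{k+1}-\Pi_k'|\le\sqrt2|\mathcal J_{k+1}|/\lambda$. By (2), the projector moves by at most $C\mathsf e\,t_k/\lambda$ over any such range ending at $k$.

**(F2) Completing a field.** Suppose $V$ is prescribed on some rows $\Xi''$, and the remaining rows $\Xi'$ have Gram matrix $G'\succeq0.4I$. Set
$$V\Xi'=\tfrac12\Xi'G'^{-1}\big(\Gamma-V(\Xi''^\top\Xi'')\big).$$
Then $V\Gamma=\Gamma$, and a bounded $C^1$ norm remains bounded.

**(F3) A scalar inequality.** For $g\ge0$, the quantity $g(g-1)^2$ is at least $g/4$ if $g\le\frac12$, and at least $(g-1)^2/2$ otherwise. In particular, it is at least $\frac18\operatorname{dist}((g-1)^2,\{0,1\})$.

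**Phase 0: linear growth.** Define $\phi_{-1}=\phi_0=1$ and
$$\phi_{k+1}-\phi_k=m_k(\phi_k-\phi_{k-1})+4h\phi_k.$$
For GD and MM, $\phi_k\ge(1+4h)^k$. For NAG, the ratio $b_k=1-\phi_{k-1}/\phi_k$ satisfies
$$b_{k+1}=\frac{m_kb_k+4h}{1+m_kb_k+4h}\ge\min\{b_k,\sqrt h\}+h\qquad(k\ge3/\sqrt h).$$
Hence $\phi_k\ge e^{k\sqrt h-6}$. Let $k_0$ be the first index with $\rho_0\phi_k\ge D^{-3}$. In all three cases, $t_{k_0}\le CM^2$.

Put $w_k=\Xi_k/(\rho_0\phi_k)$. Subtracting the two recursions gives
$$\phi_{k+1}(w_{k+1}-w_k)=m_k\phi_{k-1}(w_k-w_{k-1})-\frac h{\rho_0}\big(\nabla E(\Xi_k)+4\Xi_k+f_k\big).$$
The last bracket is $O((r_k^2+\epsilon_1)r_k)$. As long as $k<k_0$ and $|w_j|\le2$ for $j\le k$, it follows that
$$|w_{k+1}-w_k|\le m_k|w_k-w_{k-1}|+ChD^{-6}.$$
By (2) and induction, $|w_{k_0}-w_0|\le D^{-5}$. With (I.G), for every unit $v\in\mathbb R^2$,
$$|\Pi_{k_0}-\Pi_0|\le CD^{-5},\qquad|\Xi_{k_0}v|\ge\tfrac12D^{-3},\qquad|(\Xi_{k_0}-\Xi_0)v|\ge\tfrac12D^{-3}.\tag{B.3}$$

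**Phase 1: orthonormal columns.** Let $k_A$ be the first index with $t_k\ge\epsilon_1^{-0.95}$. Until then, regard the iteration as (4) for $U_1$, with $\mathsf e=C\epsilon_1$.

We must avoid the rank-one saddles of $U_1$. The matrix $\Xi^\top\nabla U_1$ is symmetric. The computation in (F1), applied to the planar angular momentum, therefore gives
$$|\Xi_k^\top\Delta_{k+1}-\Delta_{k+1}^\top\Xi_k|\le C\epsilon_1h/\gamma_k.$$
Expand $\Gamma_{k+1}$ and use (B.2) for the quadratic terms. For every unit $v$,
$$|\Gamma_{k+1}v|^2=|\Gamma_kv|^2+\langle\nabla U_1(\Xi_k)v,\Delta_{k+1}v\rangle+O(\epsilon_1h/\gamma_k).$$
Inequality (A.2) also holds with all matrices multiplied by $v$. Summing it gives an energy inequality in each direction separately:
$$|\Gamma_kv|^2\le1-\frac12\sum_{j<k}\gamma_j|\Delta_jv|^2/h+C\epsilon_1t_k.$$
For $k>k_0$, the sum is at least $cD^{-6}/M^2$, by (A.1) and (B.3). If $C_1$ is large, then $\|\Gamma_k\|^2\le1-2D^{-7}$. Together with (B.3), this proves
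$$\Xi_k^\top\Xi_k\succeq D^{-7}I\qquad(k_0\le k\le k_A).\tag{B.4}$$

For $V=\Xi\Gamma$, we have $VU_1=4\sum_ig_i(g_i-1)^2$, where $g_1,g_2$ are the eigenvalues of $\Xi^\top\Xi$. By (F3) and (B.4), Lemma 5.3(a) applies with $\eta=D^{-7}$ and $\mathcal C=\{0,1,2\}$. The energy is at most $3D^{-7}$ from time $D^C$ on.

Now apply Lemma 5.3(b) to the three distinct entries of $\Gamma$. The energy at $k_A$ is at most
$$D^C\epsilon_1^{1.045}+C\epsilon_1^{1.05}\le\epsilon_1^{1.04}.$$
By (F1), $|\Pi_{k_A}-\Pi_{k_0}|\le CD^7\epsilon_1^{0.05}\le D^{-5}$. Since $\Xi\Xi^\top=\Pi+O(|\Gamma|)$, condition (I.G) gives, at $k_A$,
$$\tfrac12D^{-2}\le|\mathbf a|^2\le2D^{-1/2},\qquad|\Xi_{\rm reg}|^2\le2D^{-1/2}.\tag{B.5}$$

**Phase 2: the anchor.** Let $k_B$ be the first index with $t_k\ge\epsilon_2^{-0.95}$. Use the potential $E'=U_1+\epsilon_1U_2$ and $\mathsf e=C\epsilon_2$. Put $g=4|\mathbf a|^2$.

At $k_A$, the energy is at most $\epsilon_1^{1.04}+\epsilon_1(1-2D^{-2})^2$. By Lemma 5.2, $E'\le\epsilon_1(1-D^{-2})^2$ on the path from $k_A$ to $k_B$. Hence $D^{-2}\le g\le2$ and $|\Gamma|\le\sqrt{\epsilon_1}$. The rows $\Xi'$ other than the anchor therefore have Gram matrix between $0.4I$ and $1.1I$.

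Set $V\mathbf a=\frac12(g-1)\mathbf a$ and complete the field by (F2). Then
$$VE'=2U_1+2\epsilon_1g(g-1)^2.$$
By (F3), Lemma 5.3(a) applies with $\eta=\epsilon_1D^{-2}$ and $\mathcal C=\{0,\epsilon_1\}$. From time $\epsilon_1^{-C}$ on, $F=(\Gamma,g-1)$ has norm $O(1/D)$. Its derivative has a bounded right inverse, obtained by moving $\mathbf a$ radially and correcting $\Xi'$ as in (F2).

For large $C_2$, Lemma 5.3(b) shows that the energy at $k_B$ is at most $\epsilon_2^{1.04}$. Applying (F1) to $\Xi'$ and using (B.5), we also have $|\Xi_{\rm reg}|^2\le6D^{-1/2}$ at $k_B$.

**Phase 3: the computation.** Use the full potential $E$, with $\mathsf e=3\bar T^{-2}$. Put $p=g-1$ and $E_*=\epsilon_2\beta W_0$, and define
$$\mathcal K=\{|\Gamma|,|p|,|\zeta|\le\tfrac1{10},\ x\in\mathcal D\},\qquad E_0=|\Gamma|^2+\epsilon_1p^2+\epsilon_2\big(\tfrac12|\zeta|^2+\beta W(x)\big).$$
Let $V$ fix the direction of $\mathbf a$ and satisfy $Vp=p$, $V\zeta=\zeta$ and $Vx=V_0(x)$. Complete it on the reservoir by (F2). On $\mathcal K$, its $C^1$ norm is bounded and $VE_0\ge1.9E_0$.

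Direct substitution gives
$$E-E_0=\epsilon_2\Big(-\tfrac p4(3|x|^2+|\zeta|^2)+\beta\big([\hat W]-W(x)\big)\Big).$$
The difference $[\hat W]-W(x)$ and its derivative along $V$ vanish when $p=\zeta=0$. By Young's inequality,
$$|E-E_0|+|V(E-E_0)|\le C\epsilon_2(|p|+\beta B|\zeta|)\le\tfrac1{10}E_0+CE_*/M.\tag{B.6}$$
Here we used $\epsilon_2^2/\epsilon_1+\epsilon_2\beta^2B^2\le2E_*/M$.

At $k_B$, we have $|\Xi_{\rm reg}|+|p|\le CD^{-1/4}\le C\beta W_0/M$. Thus $W\le2W_0$ on the segment from $0$ to $x$, which puts $\Xi_{k_B}$ in $\mathcal K$. The total energy is $(1+o(1))E_*$. On $\partial\mathcal K$, we have $E_0\ge8E_*$ and hence $E\ge7E_*$. Lemma 5.2 keeps the path in $\mathcal K$ until time $2\bar T$.

Add $CE_*/M$ to $E$ to make it nonnegative on $\mathcal K$. By (B.6), $VE\ge E-CE_*/M$. Lemma 5.3(a) applies with $\mathcal C=\{0\}$ and $\eta=c'E_*$, for any small fixed $c'$. If $C_3$ is large, we obtain $E_0\le4c'E_*$ for $\bar T\le t_k\le2\bar T$. Lemma 6.1(3) finishes the proof. ∎

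# C Construction of the data

## C.1 Proof of Lemma 7.1

Give $0$ probability $\frac12$, each of $\pm1$ probability $\frac16$, and each of $\pm2$ probability $\frac1{12}$. The first four moments of this law are $0,1,0,3$.

Evaluating all polynomials of degree at most 7 over a finite field gives 8-wise independent uniform values. Combining fields of characteristics 2 and 3 gives such values on an alphabet of size 12. We obtain a list of $D^{O(1)}$ vectors $\omega$ whose coordinates are 8-wise independent with the above law. Write $\mathbb E_0$ for its average.

The law has five support points, so it has rational orthogonal polynomials $P_0,\dots,P_4$. Normalize them so that $P_l(x)x^l$ has mean 1. For a multi-index $\nu$ of degree four, put $P_\nu(\omega)=\prod_jP_{\nu_j}(\omega^{(j)})$. For $|\nu'|\le4$, independence gives
$$\mathbb E_0[P_\nu(\omega)\,\omega^{\nu'}]=\mathbf 1_{\nu=\nu'}.$$
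If $F=\sum F_\nu\xi^\nu$, set $\Theta=4\sum F_\nu P_\nu/\binom4\nu$. Then $|\Theta|\le C|F|_1\le\frac12$. Reweighting by $1+\Theta$ preserves the moments of order below four and adds $4F(\xi)$ to the fourth moment.

Repeat each $\omega$ exactly $2C'Q(1+\Theta(\omega))$ times, where the constant $C'$ clears denominators. The last assertion follows from $\mathbb E_0[\omega\mathbf 1_{\omega^{(j)}>0}]=\mathbf e_j/3$. By Bessel's inequality, reweighting changes this vector by at most $\max|\Theta|$. ∎

## C.2 Proof of Proposition 7.2

**The potential.** Up to a constant, (5) equals
$$|\Xi^\top\Xi|^2+[F](\Xi)+\tfrac12\operatorname{tr}(\Xi^\top N\Xi),\qquad F=16\epsilon_1\xi_0^4+\epsilon_2(\beta\hat W-3\xi_0^2|\xi_{\rm reg}|^2),$$
where $N$ is diagonal and $\|N\|\le5$. Round the coefficients of $F$ to multiples of $1/Q$, with $Q=MD^4\bar T^2$. This changes $\nabla E$ by at most $C\bar T^{-2}|\Xi|/M$, which we include in $f_k$.

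Take the labels of Lemma 7.1 as the rows of $\Omega\in\mathbb R^{R\times D}$. Note that $R\ge Q$ exceeds $\alpha$, $D$ and $\bar T$.

For cluster positions $\bar Z\in\mathbb R^{R\times2}$, let $\ell_{ab}=|\bar z_a-\bar z_b|^2$ and $\Psi=\frac18\operatorname{Var}(\ell_{ab})$, where $a,b$ are independent and uniform. In the averaged inner product,
$$\nabla\Psi_a=\mathbb E_b(\ell_{ab}-\mathbb E\ell)(\bar z_a-\bar z_b).$$
For centered $\bar Z$ with covariance $G$, expansion gives
$$\Psi=\tfrac14\mathbb E|\bar z|^4+\tfrac12|G|^2-\tfrac14(\operatorname{tr}G)^2.$$
If $\bar Z=\Omega\Xi$, then $G=\Xi^\top\Xi$ and $\mathbb E|\bar z|^4=(\operatorname{tr}G)^2+2|G|^2+4[F](\Xi)$. Therefore
$$\Psi(\Omega\Xi)=|\Xi^\top\Xi|^2+[F](\Xi).\tag{C.1}$$

**The affinities.** Put $K=R^{C_4}$, with $C_4$ large, and $\delta=K^{-100}$. Pair each cluster $a$ with a cluster $a'$ having the same label. Define
$$A=\tfrac1R\Omega N\Omega^\top+K\Pi_\perp+\sum_{\{a,a'\}}c_a(\mathbf e_a-\mathbf e_{a'})(\mathbf e_a-\mathbf e_{a'})^\top,\qquad\Pi_\perp=I-\tfrac1R(\Omega\Omega^\top+\mathbf 1\mathbf 1^\top).$$
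Choose $c_a\in[0,2K]$ to make the diagonal of $A$ constant. Then $A\mathbf 1=0$ and $A\Omega=\Omega N$. On the range of $\Pi_\perp$, the eigenvalues of $A$ lie in $[K,5K]$.

For $a\ne b$, let $w_{ab}=-RA_{ab}$, and set
$$\theta=\frac{(\alpha-1)(n-1)-\delta^2nA_{11}}{n/R-1}=R(\alpha-1+o(1)).$$
Give a pair of distinct points weight $1+\theta$ within a cluster, and $1+\delta^2w_{ab}$ between clusters $a,b$. Every row of weights sums to $\alpha(n-1)$.

The data consist of $n/R$ copies of each center
$$\mu_a=\varrho\,\mathbf e_a+\frac{\delta^2}{4\varrho}\sum_{b\ne a}w_{ab}\mathbf e_b,\qquad2\varrho^2=\log(1+\theta),$$
rounded to multiples of $\delta^5$. We have $|\mu_a-\mu_b|^2=\log(1+\theta)-\delta^2w_{ab}+O(\delta^{3.9})$. For $2\tau_i^2=1$, it follows that $n(n-1)\alpha p_{ij}$ equals the prescribed weight up to relative error $O(\delta^{3.9})$.

Because $\sum_{b\ne a}w_{ab}=RA_{11}$ for every $a$, the row entropies agree up to $O(\delta^{3.8})$. The derivative of a row entropy with respect to $\log(1/2\tau_i^2)$ is minus the variance of $\log p_{j|i}$ under that row. This variance is at least $c/\alpha$ when $|2\tau_i^2-1|\le\delta$. Calibrating all rows to the entropy of the first, specified to within $\delta^4$, therefore changes the affinities by a relative amount less than $\delta^3$.

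For both choices of bandwidths, the relative errors are $O(\delta^3)$ and depend only on the clusters.

**The force.** Center the map, which does not affect the force, and write $Y=\delta Z$. Decompose
$$z_i=\bar z_{a(i)}+u_i,\qquad\bar Z=\Omega\Xi+Z_\perp,$$
where the $\bar z_a$ are the cluster means and $Z_\perp=\Pi_\perp\bar Z$. Let $|\cdot|_\infty$ denote the largest row norm.

Put $\ell_{ij}=|z_i-z_j|^2$, with average $\bar\ell$ over distinct pairs. For $|Z|_\infty\le R^C$,
$$n(n-1)q_{ij}=1-\delta^2(\ell_{ij}-\bar\ell)+O(\delta^4|Z|_\infty^4).$$
Substitution shows that $Z$ follows (1) with step size $\bar h$ and force
$$\lambda_au_i+(A\bar Z)_a+\nabla\Psi(\bar Z)_a+O\big(\delta|\bar Z|_\infty+\alpha|Z|_\infty^2|u|_\infty+\delta|Z|_\infty^3\big),\quad a=a(i).\tag{C.2}$$
Here $\lambda_a=(\alpha-1+o(1))\delta^{-2}$ collects all terms linear in $u$. These terms have this form because the affinities depend only on the clusters and $u$ has zero mean in each cluster. By (T.S), $\bar h\lambda_a\le(1-m)/2$ and $\bar h\le\delta^2\le\bar T^{-4}$.

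**The start.** The matrix $\Xi_0=\frac1n\sum_i\omega_{a(i)}z_i^\top$ has i.i.d. $N(0,\rho_0^2/D)$ entries, where
$$\rho_0=\frac\sigma\delta\sqrt{\frac Dn}\in[e^{-M},n^{-0.98}].$$
We have $\mathbb E|\Xi_0^\top\Xi_0/\rho_0^2-I|^2=6/D$. Each $(\Pi_0)_{jj}$ has law $\mathrm{Beta}(1,D/2-1)$, with mean $2/D$ and density at most $D/2$. Hence (I.G) fails with probability $O(d/\sqrt D)=O(M^{-2})$.

Markov's inequality and Gaussian tails also give, with probability $1-O(1/D)$,
$$|Z_\perp^{(0)}|\le R\rho_0,\qquad|u^{(0)}|_\infty\le\varsigma:=n^{0.55}\rho_0.$$
Note that $\rho_0\le r_0$, $\varsigma\le\delta$ and $\varsigma^3\le\delta\rho_0$. The rest of the argument is deterministic.

**The induction.** We claim that, up to rescaled time $2\bar T$,
$$r_k\le3,\quad|\Delta_k|\le\sqrt\delta\,r_k,\quad|Z_\perp^{(k)}|\le R\rho_0+K^{-1/4}r_k,\quad|u^{(k)}|_\infty\le\varsigma+K^{-1/4}r_k,\tag{C.3}$$
where $\Delta_k=\Xi_k-\Xi_{k-1}$. Assume this through step $k$. In what follows, the exponents in $R^C$ do not depend on $C_4$.

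At the evaluation point $\hat Z^{(k)}$, we have $|\bar Z|_\infty\le R^Cr_k$. The remainder in (C.2) is then at most $R^CK^{-1/4}r_k$. The errors allowed by (T.S) contribute at most $\delta\rho_0$ to the force.

Project (C.2) onto the columns of $\Omega$. This removes $\lambda_au_i$ and $AZ_\perp$. Dropping $Z_\perp$ and the look-ahead from the remaining terms costs at most $R^CK^{-1/4}r_k$. By (C.1), $\Xi_k$ obeys (4) with $|f_k|\le\bar T^{-2}r_k$, provided $C_4$ is large.

The argument at (B.2) now gives $r_{k+1}\le3$ and $|\Delta_{k+1}|\le C\delta\sqrt{\bar T}\,r_k\le\sqrt\delta\,r_k$. Finally, $Z_\perp$ and each $u_i$ satisfy Lemma 5.1 with $\lambda\ge K$ and forcing at most $R^Cr_k$. Their norms exceed their initial values by at most $R^C\sqrt{\bar T/K}\,r_k\le K^{-1/4}r_k$. This proves (C.3), and with it the proposition. ∎

# D Behavior of the update equation

## D.1 Proof of Proposition 4.1

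For small $|Y|$, expanding the kernels in (1) gives
$$\mathcal F(Y)=\alpha\mathbf L(\mathbf P)Y-\mathbf L(\mathbf H_n)Y+O(\alpha|Y|^3),\qquad\|\mathbf L(\mathbf H_n)\|=\frac1{n-1}.$$
Apply Lemma 5.1 with $A=\alpha\mathbf L(\mathbf P)$, treating the other terms as forcing. Put $r=\max_{j<k}|Y^{(j)}|$. Since $|\hat Y^{(j)}|\le3r$,
$$|Y^{(k)}|\le|Y^{(0)}|+0.43r+C\alpha nr^3.$$
Induction gives $|Y^{(k)}|\le2|Y^{(0)}|$. Applied to the difference, the same lemma yields
$$|Y^{(k)}-\tilde Y^{(k)}|\le0.43\max_{j<k}|Y^{(j)}-\tilde Y^{(j)}|+C\alpha n|Y^{(0)}|^3.$$
The claim follows by induction. ∎

## D.2 Proof of Theorem 4.2

In Proposition 7.2, take $n=R\,\delta^{-\lceil100/\varepsilon\rceil}$ and $T=(n-1)\bar T/\delta^2$. Then $2T\le n\delta^{-3}\le n^{1+\varepsilon}$. For $j=0,1$, let $S_j$ contain the points whose label has positive $j$th coordinate.

For $T\le t_k\le2T$, Lemma 7.1 and Propositions 6.2 and 7.2 give
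$$\bar y_{S_j}-\bar y=\delta\big(\tfrac43\Xi^\top\mathbf e_j+o(1)\big),\qquad\operatorname{rad}(Y)^2=\delta^2(2+o(1)).$$
Since $\langle\Xi^\top\mathbf e_0,\Xi^\top\mathbf e_1\rangle=|\mathbf a|x_1$, the inner product in (3) equals $(\frac49x_1+o(1))\operatorname{rad}(Y)^2$. This proves (3). The diameter is always at most $C\delta\sqrt D\le\sqrt\delta\le n^{-c\varepsilon}$.

After Lemma 6.1, the construction uses rational arithmetic, enumeration of polynomially many labels, and logarithms and square roots to $O(\log n)$ bits. It is therefore in NC. ∎

To check the remark after the theorem, let $\mathbf P^*$ be the within-cluster part of $\mathbf P$. Then $\mathbf L(\mathbf P)\succeq\mathbf L(\mathbf P^*)$, $\lambda_{R+1}(\mathbf L(\mathbf P^*))\asymp1/n$, and $\|\mathbf L(\mathbf P-\mathbf P^*)\|\le3/(\alpha n)$. These give the four conditions when $\alpha\to\infty$ and $n/\alpha\ll t_k\ll n$.

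## D.3 Proof of Corollary 4.3

For part 1, $|Y^{(0)}|^2\le3n^{-3}$ with probability $1-o(1)$. By Proposition 4.1, $\tilde Y^{(k)}$ solves the task. It is obtained from a product of $O(n)$ explicit matrices, which can be approximated in NC.

For part 2, we may assume $\varepsilon<1$. Given a circuit, build the data of Theorem 4.2 and choose $k$ with $T\le t_k\le2T$. The data are admissible because $\|\mathbf L(\mathbf P)\|=O(1/n)$. Sample the rounded initialization in parallel. Rounding changes the normalized quantities in the initial conditions of Appendix C.2 by $O(n^{-6})$, so their probability estimates persist.

On the event of the theorem, $|Y^{(0)}|+|Y^{(k)}|\le C\sqrt n\operatorname{rad}(Y^{(k)})$. Since $|S_j|\ge n/5$, a valid output $Y'$ determines each centroid to within $Cc_1\operatorname{rad}(Y^{(k)})$. For small $c_1$, it therefore determines the sign in (3).

We recover $\mathsf v$ with probability at least $2/3-o(1)$, and parallel repetition amplifies this probability. Circuit evaluation is P-complete, so $\mathrm P\subseteq\mathrm{BPNC}$. ∎
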